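\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\PoA}{\textsc{PoA}}
\newcommand{\PoS}{\textsc{PoS}}
\newcommand{\klogit}{k\textsc{-logit}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lab}[1]{\mathsf{#1}}
\newcommand{\flip}[1]{\overline{\mathsf{#1}}}

\title{A sharp threshold for simultaneous revisions in\\
symmetric network design games on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric network design game, $n$ players choose paths between the same two
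nodes and share the cost of each edge equally. On parallel links with a unique
cheapest link, logit-response dynamics is known to select the optimum even if all
players may revise at once. We ask whether this holds in general networks, and find
that the answer depends on the number $k$ of players who may revise together. For
$k\le3$, the stochastically stable states are exactly the optimal ones, in every
directed or undirected network. For every $k\ge4$, and in particular under
independent learning, there are directed acyclic networks of polynomial size in which
\emph{every} stochastically stable state costs $\Omega(n)$ times the optimum. This is
tight up to a constant factor. Undirected networks with $k\ge4$ remain open.
\end{abstract}

\section{Introduction}

Consider $n$ players who all need a path from $s$ to $t$, and who split the cost of
every edge among its users. Their interests could hardly be more aligned: if all take
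a shortest path, the outcome is optimal and is a Nash equilibrium. Yet the
\textsc{price of anarchy} (\PoA) of these games is $n$ \cite{ADK}, because a crowd on
an expensive path makes that path cheap for each of its members.

Noise is a standard remedy. If players revise \emph{one at a time} by a logit rule,
then the states that survive as the noise vanishes, the \emph{stochastically stable}
ones, are the minimizers of the potential \cite{Blu,AN10}. In our games these are the
optimal states. Penna \cite{Pen} asked how much such guarantees owe to the schedule,
and measured the quality of stochastically stable states under \emph{independent
learning}, where any set of players may revise at once. For network design he proved
two results. On parallel links the optimum is still selected, provided that the
cheapest link is unique or all links are equal. With two \emph{different sources}, a
state worse than every Nash equilibrium can be stochastically stable.

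The second example changes both the topology and the symmetry of the players. This
suggests the following question.
\begin{quote}
\emph{If all players have the same source and the same target, does noisy best
response find a shortest path in every network, whatever the schedule?}
\end{quote}

\subsection{Our Contribution}

Let $\klogit$ denote the logit-response dynamics in which every set of at most $k$
players, and no larger set, has a positive probability of revising. Thus $k=1$ is
logit dynamics and $k\ge n$ is independent learning. We determine the order of the
$\klogit$ \PoA\ and \textsc{price of stability} (\PoS) of symmetric games on directed
graphs for every $k$ (Table~\ref{tbl}).

\begin{enumerate}
\item \emph{Three simultaneous revisions are harmless.} For $k\le3$ the
stochastically stable states are exactly the optimal states, in every directed or
undirected network. On parallel links the same is true for every $k$, which removes
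the hypothesis on the link costs from \cite[Theorem~3.2]{Pen}
(Theorem~\ref{th:three}).
\item \emph{Four can be as harmful as possible, up to a constant.} For every $k\ge4$
there are directed acyclic networks in which all stochastically stable states cost
$\Omega(n)$ times the optimum (Theorem~\ref{th:four}). They never cost more than $n$
times the optimum (Theorem~\ref{th:upper}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Network & $k=1$ \cite{Blu} & $k=2,3$ & $k\ge4$, including independent learning\\
\hline\hline
Parallel links & $1$ & $1$ & $1$ (under a hypothesis in \cite{Pen})\\
Directed & $1$ & $1$ & $\Theta(n)$\\
Undirected & $1$ & $1$ & at most $n$\\\hline
\end{tabular}
\caption{The $\klogit$ \PoA\ and \PoS\ of symmetric network design games. Each entry
applies to both. The last two columns are proved in this work.}
\label{tbl}
\end{table}

The lower bound concerns the \emph{best} long-run outcome, and it survives small
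perturbations of the edge costs. It is also not a matter of the dynamics failing to
settle, since all stochastically stable states are Nash equilibria. What happens is
that quadruples of players, each of whom is best-responding, carry the whole crowd
onto ever more expensive paths.

\subsection{Further Related Work}

Al\'os-Ferrer and Netzer \cite{AN10} characterized stochastic stability for general
revision processes, and showed that potential minimizers need not be selected.
Sufficient conditions for their selection appear in \cite{MS,AN15}. In particular,
\cite{AN15} covers symmetric supermodular games with two actions, and hence two
parallel links. Theorem~\ref{th:three} allows any number of overlapping paths and a
fixed revision process. The efficiency of potential minimizers is studied in
\cite{AS,KM,MM}. In any network design game they are within a factor $O(\log n)$ of
the optimum \cite{ADK}. To our knowledge, the only published lower bound for network
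design under independent learning is the two-source example of \cite{Pen}, whose
ratio is $5/3$.

Other ways of steering cost-sharing games to bad states are known. Feldman, Snappir
and Tamir \cite{FST} let a scheduler choose the next deviator, starting from a given
state. Balcan, Blum and Mansour \cite{BBM} use perturbed costs or a Byzantine player.
Chawla et al.\ \cite{CNPSU} use auxiliary players who arrive, make some edges look
cheap, and depart. Our construction borrows this idea of temporary helpers. Here,
however, the helpers must be identical to everyone else, they cannot leave, and the
initial state is irrelevant.

Two of our tools are standard. Lemma~\ref{le:trap} is a form of the radius--coradius
argument \cite{Ell,AN10}, and the spanning tree step in Theorem~\ref{th:three} follows
the idea of weak reversibility from simulated annealing \cite{Haj}.

\subsection{Preliminary Definitions}

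A \emph{symmetric network design game} consists of a finite graph with edge costs
$c_e\ge0$, two nodes $s,t$ at distance $\OPT>0$, and $n\ge2$ players. A \emph{state}
$x$ assigns a simple $s$--$t$ path $x_i$ to every player $i$. The \emph{load} $n_e(x)$
is the number of users of $e$, and $\cost(x)$ is the total cost of the edges in use.
Its minimum is $\OPT$. The \emph{price} and the \emph{regret} of a path $P$ for player
$i$ are
\[
\pi_i(P,x)=\sum_{e\in P}\frac{c_e}{1+|\{j\ne i:e\in x_j\}|},\qquad
\reg_i(P,x)=\pi_i(P,x)-\min_Q\pi_i(Q,x).
\]
We speak in the same way of the price of an edge or of part of a path. A \emph{best
response} is a path of zero regret. The game has the exact potential
$\Phi(x)=\sum_ec_eH(n_e(x))$, where $H(z)=1+\frac12+\dots+\frac1z$ \cite{Ros}.

In each step of \emph{logit-response dynamics}, a set $J$ of players is drawn from a
fixed distribution $q$, the \emph{revision process}. Every $j\in J$ then independently
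picks a path $P$ with probability proportional to $e^{-\beta\pi_j(P,x)}$. \emph{We
always assume that $q(\{j\})>0$ for all $j$.} A state is \emph{stochastically stable}
if its stationary probability has a positive limit as $\beta\to\infty$.

A transition $(x,y)$ is \emph{feasible} if some $J$ with $q(J)>0$ contains all players
on whom $x$ and $y$ differ. Its \emph{waste} $W(x,y)$ is the minimum of
$\sum_{j\in J}\reg_j(y_j,x)$ over these sets $J$. The waste of a sequence or tree of
transitions is the sum over its transitions. Let $W(x)$ be the least waste of a
spanning tree of the state space whose edges are feasible and directed towards $x$.

\begin{theorem}[\cite{AN10}]\label{th:AN}
The stochastically stable states are exactly the minimizers of $W(x)$.
\end{theorem}

The $\klogit$ \PoA\ (respectively, \PoS) of a game is the largest (respectively,
smallest) value of $\cost(x)/\OPT$ over its stochastically stable states. For a class
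of $n$-player games we take the supremum. The next three facts are elementary, and
their proofs are in Appendix~\ref{app}.

\begin{lemma}\label{le:trap}
Let $S$ be a set of states and $R>0$. Suppose that every feasible transition leaving
$S$ has waste at least $R$, and that from every state some sequence of transitions of
waste less than $R$ reaches $S$. Then $S$ contains all stochastically stable states.
\end{lemma}

\begin{lemma}\label{le:nash}
In a Nash equilibrium all players use the same edges of positive cost.
\end{lemma}

\begin{theorem}\label{th:upper}
In a symmetric network design game, every stochastically stable state is a Nash
equilibrium and costs at most $n\cdot\OPT$.
\end{theorem}

\section{Up to Three Simultaneous Revisions}

\begin{theorem}\label{th:three}
Consider a symmetric network design game on a directed or undirected graph. Suppose
that $q(J)=0$ whenever $|J|>3$, or that the graph consists of parallel links. Then a
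state is stochastically stable if and only if it is optimal.
\end{theorem}

The key point is that a group of at most three players must pay in waste for any
increase of the potential. The reason is that each of them could have copied the path
of another.

\begin{lemma}\label{le:pay}
Let $x$ and $y$ agree outside a set $J$ of players. If $|J|\le3$, or if the graph
consists of parallel links, then
\[
\Phi(y)-\Phi(x)\le\sum_{j\in J}\reg_j(y_j,x).
\]
\end{lemma}

\begin{proof}
Let $k=|J|$. The case $k\le1$ holds because $\Phi$ is an exact potential. For an edge
$e$ with load $n_e$ in $x$, put $\mu_e=c_e/(n_e+1)$ and $\delta_e=c_e/n_e-\mu_e$, with
$\delta_e=0$ if $n_e=0$. The price of $e$ is $\mu_e+\delta_e$ for its users and $\mu_e$
for the other players.

Let $a_e$, $a'_e$ and $u_e$ count the players of $J$ who use $e$ in $x$, in $y$, and in
both. Edge $e$ contributes $a'_e\mu_e+u_e\delta_e$ to $\sum_{j\in J}\pi_j(y_j,x)$. By
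concavity of $H$, it contributes at most $(a'_e-a_e)\mu_e-(a_e-a'_e)^+\delta_e$ to
$\Phi(y)-\Phi(x)$. Since $u_e\ge(a_e+a'_e-k)^+$, we have
$u_e+(a_e-a'_e)^+\ge(2a_e-k)^+$. Therefore
\begin{equation}\label{eq:pay}
\sum_{j\in J}\pi_j(y_j,x)-\big(\Phi(y)-\Phi(x)\big)\ \ge\
\sum_e\big(a_e\mu_e+(2a_e-k)^+\delta_e\big).
\end{equation}
It remains to show that $\sum_{j\in J}\min_Q\pi_j(Q,x)$ is at most the right-hand side.

Suppose that $k\in\{2,3\}$. Averaging over the paths of the other members of $J$ gives
\[
\sum_{j\in J}\min_Q\pi_j(Q,x)\le\frac1{k-1}\sum_{j\in J}\sum_{i\in J\setminus\{j\}}
\pi_j(x_i,x)=\sum_e\Big(a_e\mu_e+\frac{a_e(a_e-1)}{k-1}\,\delta_e\Big).
\]
For these two values of $k$ and all integers $0\le a\le k$, we have
$a(a-1)/(k-1)=(2a-k)^+$.

Now consider two or more parallel links and any $k$. Let link $1$ minimize $\mu_e$,
let $\mu'$ be the minimum over the other links, and put $a=a_1$ and $b=k-a$. The
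right-hand side of \eqref{eq:pay} is at least $a\mu_1+b\mu'+(a-b)^+\delta_1$. Each of
the $b$ players off link $1$ can obtain price $\mu_1$. Each of the $a$ players on it
can obtain both $\mu'$ and $\mu_1+\delta_1$. So the best-response prices sum to at most
\[
b\mu_1+\min(a,b)\,\mu'+(a-b)^+(\mu_1+\delta_1)\le a\mu_1+b\mu'+(a-b)^+\delta_1,
\]
with equality if $a\ge b$, and by $\mu_1\le\mu'$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Define an undirected graph $G$ on the states. Join $x$ to $b\ne x$ if $b$ arises from
$x$ by a best response of one player, and give this edge the weight
$\Phi(x)=\max(\Phi(x),\Phi(b))$. To a feasible transition $(x,y)$ assign the
\emph{height} $\Phi(x)+W(x,y)$. For an edge of $G$ as above, $W(x,b)=0$ and
$W(b,x)\le\Phi(x)-\Phi(b)$. Hence both of its orientations are feasible and have
height at most its weight.

\begin{claim}\label{cl:height}
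The endpoints of a feasible transition $(x,y)$ are connected in $G$ by edges whose
weights are at most the height of $(x,y)$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $J$ attain $W(x,y)$, and switch the players of $J$ from $x_j$ to $y_j$ one at a
time. By Lemma~\ref{le:pay}, applied to $x$ and the subsets of $J$, every state on the
way has potential at most $\Phi(x)+W(x,y)$. Two consecutive states differ in at most
one player, who has the same best responses in both. Both states are therefore equal
or adjacent to a common state $b$ in which she best-responds. The weights of these
edges are the potentials of the two states.
\end{proof}

In particular $G$ is connected. Let $w$ be the weight of a minimum spanning tree of
$G$. Add to $G$ every feasible transition, as an undirected edge weighted by its
height. By Claim~\ref{cl:height} and the cycle property, the minimum weight is still
$w$. So every tree of feasible transitions directed towards a state $z$ has total
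height at least $w$. Directing a minimum spanning tree of $G$ towards $z$ attains this
bound. The total height of such a tree is its waste plus $\sum_{x\ne z}\Phi(x)$, and
thus
\[
W(z)=\Phi(z)+w-\sum_x\Phi(x).
\]
By Theorem~\ref{th:AN}, the stochastically stable states are the minimizers of $\Phi$.

Finally, $H(n_e)\ge n_eH(n)/n$, strictly if $0<n_e<n$. Hence
\[
\Phi(x)\ge\frac{H(n)}n\sum_i\sum_{e\in x_i}c_e\ge H(n)\cdot\OPT .
\]
Equality holds exactly when all players use shortest paths and share all their edges
of positive cost, that is, when $\cost(x)=\OPT$.
\end{proof}

\paragraph{Where the argument stops.}
Lemma~\ref{le:pay} is false for four players. Take a link of cost $80$, used by nine
players, in parallel with a chain of three pairs of parallel edges of cost $6$. Three
more players use the chain. In the $i$th pair, player $i$ is alone on the lower edge
and the other two are on the upper edge. Switching in all three pairs is a best
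response for each of them, at price $8$. Taking the three upper edges is a best
response for a user of the link. If these four players move together, the potential
rises by $9-80/9>0$ at zero waste. The next section shows that gains of this kind can
be accumulated.

\section{Four Simultaneous Revisions}

\begin{theorem}\label{th:four}
There is a constant $c>0$ such that, for all sufficiently large $n$, there is a
symmetric $n$-player game on a directed acyclic graph with $O(n^4\log n)$ edges with
the following property. If $q(J)>0$ for all $J$ with $1\le|J|\le4$, then every
stochastically stable state costs at least $cn\cdot\OPT$.
\end{theorem}

The network contains a sequence of \emph{blocks}, each made of three long lanes and
each $1\%$ more expensive than the previous one. At any time the players use part of
an old block and part of the next one. We move the place where they cross between the
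two, one edge at a time and at zero waste, until the new block has replaced the old.
Some players are forced to go first, because a small gadget leaves them no other good
way to cross. Their presence makes the new edges cheap enough for the others to
follow, after which they resume their former roles. The last block lets everybody
abandon one edge that all cheap paths need, and reopening this edge takes more waste
than the entire climb.

\subsection{The Instance}

Let $L\ge2$ be a constant to be fixed at the end. The constants in $O(\cdot)$ and
$\Omega(\cdot)$ do not depend on $L$, and $n$ is sufficiently large in terms of $L$.
Put
\[
m=n/38,\qquad\lambda=1.01,\qquad\sigma_\ell=\lambda^\ell,\qquad M=n^4,
\]
and let $h$ be the least even integer with $\sigma_h\ge n^2$. Let $N=\lfloor8m\rfloor$,
and define the integer $K$ and $\nu\in\{0,1\}$ by $n=4N+2K+6+\nu$. Then $K=3m+O(1)$.

\paragraph{Routes, labels and types.}
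Each block has \emph{lanes} $0,1,2$, which are reached by four \emph{routes}
$1,2,\bar1,\bar2$. For $a\in\{1,2\}$, route $a$ serves lane $a$ and route $\bar a$
serves lane $0$. A \emph{label} is an ordered pair of routes, and its \emph{type} is
the corresponding pair of lanes. The \emph{flip} $\flip X$ of a label $\lab X$
exchanges $a$ and $\bar a$ in both coordinates, so it changes both lanes. The types
$(1,1)$, $(0,2)$ and $(2,0)$ are \emph{special}, and the other six are \emph{plain}.

Table~\ref{tbl:pop} defines a multiset of $n$ labels, the \emph{rest population}. It
contains only plain types and is invariant under exchanging the two coordinates. In
either coordinate, every route occurs at least $N$ times, and lane $i$ occurs
$\Lambda_i$ times, where
\[
\Lambda_0=2N+K+3=\lfloor n/2\rfloor,\qquad\Lambda_1=N+K+1,\qquad\Lambda_2=N+2+\nu .
\]
Thus $(\Lambda_0,\Lambda_1,\Lambda_2)=(19m,11m,8m)+O(1)$.

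\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}\small
\begin{tabular}{|l|cccccccc|}\hline
Name & $\lab A$ & $\lab B$ & $\lab{B'}$ & $\lab C$ & $\lab D$ & $\lab{D'}$ & $\lab E$
& $\flip E$\\\hline\hline
Label & $(\bar1,\bar1)$ & $(1,\bar2)$ & $(\bar2,1)$ & $(2,2)$ & $(\bar1,\bar2)$ &
$(\bar2,\bar1)$ & $(1,\bar1)$ & $(\bar1,1)$\\
Number & $N$ & $N+1$ & $N+1$ & $N+2+\nu$ & $1$ & $1$ & $K$ & $K$\\
Type & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(2,2)$ & $(0,0)$ & $(0,0)$ & $(1,0)$ & $(0,1)$\\
Type of flip & $(1,1)$ & $(0,2)$ & $(2,0)$ & $(0,0)$ & $(1,2)$ & $(2,1)$ & $(0,1)$ &
$(1,0)$\\\hline
\end{tabular}
\caption{The rest population. Labels will describe the current paths of the players,
who are all identical.}
\label{tbl:pop}
\end{table}

\paragraph{Backbone.}
The \emph{backbone} is a directed path $s\to u_0\to u_2\to\dots\to u_h=t$. The edge
into $u_r$ costs $2\sigma_r$ for $r<h$. The last edge, called $e^*$, costs $L\sigma_h$.
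We will use the bound $\sum_{r'\le r,\ r'\text{ even}}2\sigma_{r'}\le102\sigma_r$.

\paragraph{Blocks.}
For $0\le\ell\le h$, block $\ell$ consists of a \emph{root}, a \emph{selector} and three
lanes. If $\ell$ is odd, the root is $s$ and all edges point away from it. If $\ell$ is
even, the root is $u_\ell$ and all edges point towards it.

Lane $i$ is a path with nodes at \emph{positions} $0,\dots,M$, where position $0$ is
next to the selector. Each of its $M$ edges costs $(\Lambda_i+1)\sigma_\ell/M$. Every
edge of lane $0$ is subdivided into an \emph{inner} part, nearer to the root, with
$45\%$ of the cost, and an \emph{outer} part with $55\%$. We still regard the two parts
together as one lane edge.

The selector has three further nodes $v_1,v_2,w$ and consists of the four routes
\[
\text{route }a:\ \ \text{root}-v_a-\text{lane }a,\qquad\qquad
\text{route }\bar a:\ \ \text{root}-v_{3-a}-w-\text{lane }0,
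\]
each ending at position $0$ of its lane. The \emph{design load} $d_e$ of a selector
edge is its load when the routes are used with their multiplicities in the rest
population. So $N\le d_e\le n$. Put $g_\ell=\sigma_\ell n^{-3/2}$ and
$\theta_\ell=g_\ell/(2n)$. The edges $v_a-w$ cost $0$. The edges from $v_a$ to lane $a$
cost $(d_e+1)(g_\ell+\theta_\ell)$. The remaining three edges cost $(d_e+1)g_\ell$. Every
route thus costs at least $Ng_\ell$ and at most $O(ng_\ell)$.

\paragraph{Ladders.}
For $1\le\ell\le h$, ladder $\ell$ connects the \emph{new} block $\ell$ with the
\emph{old} block $\ell-1$. All its edges point from the odd block to the even one. For
$1\le p\le M$, \emph{slot} $p$ consists of the three \emph{new edges} between positions
$p-1$ and $p$ of the new block, and the three \emph{old edges} between positions $M-p$
and $M-p+1$ of the old block. There are two kinds of \emph{crossings}.
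\begin{itemize}
\item \emph{Station $p$}, for $0\le p\le M$. For every plain type $(i,j)$, an edge of
cost $0$ joins position $p$ of new lane $i$ with position $M-p$ of old lane $j$.
\item \emph{Hub $p$}, for $1\le p\le M$. This is a single edge of cost
$6n\sigma_{\ell-1}/M$. One endpoint is joined to position $p$ of all three new lanes.
The other is joined to position $M-p$ of old lanes $1$ and $2$, and to the subdivision
point of the old edge of lane $0$ in slot $p$. These six joining edges cost $0$.
\end{itemize}

This completes the network. It is acyclic and has $O(Mh)=O(n^4\log n)$ edges. Every
$s$--$t$ path other than the backbone \emph{lies in} a unique ladder and has the form
\[
s\to\text{route}\to\text{lane}\to\text{crossing}\to\text{lane}\to\text{route}\to
u_r\to\text{backbone}\to t ,
\]
where $r$ is the even block of that ladder. Its label is the pair (route in the new
block, route in the old block). A path through station $p$ uses new edges in the slots
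up to $p$ and old edges in the later slots. A path through hub $p$ uses the same lane
edges and, if its old lane is $0$, also the inner part of the old edge in slot $p$. So
every path in a ladder contains exactly $M$ whole lane edges. Paths of special type
must use a hub.

A \emph{rest state at $(\ell,p)$} is a state in which all players cross at station $p$
of ladder $\ell$ and their labels form the rest population.

\subsection{Advancing at Zero Waste}

\begin{lemma}\label{le:selector}
Suppose that the selector of block $\ell$ carries its design loads. For a player on
route $a$ the cheapest route is $\bar a$, and for a player on route $\bar a$ it is $a$.
Its price is $O(g_\ell)$, and the price of every other route is larger by at least
$\theta_\ell$.
\end{lemma}

\begin{proof}
Write $g,\theta$ for $g_\ell,\theta_\ell$. For a player who uses none of its edges of
positive cost, a barred route has price $2g$ and an unbarred route has price
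$2g+\theta$. Each such edge that she does use adds at least $g/n=2\theta$.

A player on route $a$ therefore sees $\bar a$ at price $2g$. She sees the unbarred
routes at $2g+\theta$ or more, and the other barred route, which passes through $v_a$,
at $2g+2\theta$ or more. A player on route $\bar a$ sees $a$ at price $2g+\theta$. Each
of the other three routes contains an edge of positive cost that she uses, so its price
is at least $2g+2\theta$.
\end{proof}

Fix $1\le\ell\le h-1$ and $1\le p\le M$, and put $\eps=\sigma_{\ell-1}/M$. Call a state
\emph{orderly} if
\begin{itemize}
\item all players lie in ladder $\ell$, and both selectors carry their design loads;
\item players of plain type cross at station $p-1$ or $p$, and players of special type
cross at hub $p$.
\end{itemize}

\begin{lemma}\label{le:flip}
In an orderly state, every best response of a player with label $\lab X$ lies in
ladder $\ell$ and has label $\flip X$. Moreover:
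\begin{enumerate}
\item If $\flip X$ has plain type $(i,j)$, then crossing at station $p-1$ or at station
$p$ is a best response. Station $p$ is a best response if, in slot $p$, the new edge of
lane $i$ has a lower price for her than the old edge of lane $j$.
\item If $\flip X$ has special type and another player uses hub $p$, then crossing at
hub $p$ is a best response.
\end{enumerate}
\end{lemma}

\begin{proof}
No edge of lane $i$ has load above $\Lambda_i$. So every new edge has price at least
$\lambda\eps$, and every old edge has price at least $\eps$. New edges in the slots
before $p$ and old edges in the slots after $p$ have load exactly $\Lambda_i$. For them
these bounds are attained by any player who is not on that lane.

Old edges before slot $p$ and new edges after slot $p$ are empty, as are all other
blocks. An empty lane edge in a block of index at least $\ell-2$ has price at least
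$N\eps/\lambda>\lambda\eps$. Consequently, on every path in a ladder $\ell'\ge\ell-1$,
at most $M-p+1$ of the $M$ lane edges have price below $\lambda\eps$, and the lane edges
have total price at least
\[
b:=(p-1)\lambda\eps+(M-p)\eps .
\]

Let $P$ be the path with label $\flip X$ through hub $p$ of ladder $\ell$. The player is
on neither of its lanes, so its lane edges outside slot $p$ have price exactly $b$. Its
edges in slot $p$ have price at most $2n\eps$, and the hub has price at most $6n\eps$.
We compare $P$ with three kinds of paths $Q$.
\begin{itemize}
\item \emph{$Q$ lies in ladder $\ell$ and has another label.} It saves at most $8n\eps$
on lanes and crossing. By Lemma~\ref{le:selector} it loses at least
$\theta_{\ell-1}>8n\eps$ in the selectors.
\item \emph{$Q$ lies in a ladder $\ell'\ge\ell-1$ other than $\ell$.} It passes through
an empty selector, at price at least $Ng_{\ell'-1}=\Omega(\sigma_{\ell'}/\sqrt n)$. It
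saves at most $8n\eps+O(g_\ell)$ on the lanes, hub and selectors of $P$. It saves
$O(L\sigma_{\ell'}/n)$ on the backbone, since the backbone edges of $P$ are used by all
players. The savings are smaller than the loss.
\item \emph{$Q$ is the backbone or lies in a ladder $\ell'\le\ell-2$.} Let $r$ be the
even block of ladder $\ell$. Then $Q$ contains the empty backbone edge into $u_r$, of
cost $2\sigma_r\ge2\sigma_{\ell-1}$, and all later backbone edges. The part of $P$ before
$u_r$ has price at most $(1+o(1))\sigma_\ell<2\sigma_{\ell-1}$.
\end{itemize}
In each case $Q$ is worse than $P$, which proves the first assertion.

Now consider the paths with label $\flip X$. If the type is plain, each station is at
least as good as the hub with the same index. The new edge is cheaper than the old one
in every slot before $p$, and the reverse holds in every slot after $p$. This gives
part~1. In part~2, lanes and crossing have price at most $b+2n\eps+3n\eps$ through hub
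$p$. Through any other hub, which is empty, their price is at least $b+6n\eps$.
\end{proof}

A set of players is \emph{balanced} if flipping all their labels preserves the number
of users of each route in each coordinate. A pair with labels $\lab X,\flip X$ is
balanced. So are the quadruples
\[
\alpha=\{\lab A,\lab B,\lab{B'},\lab C\},\qquad
\gamma=\{\lab D,\lab E,\lab{B'},\lab C\},\qquad
\gamma'=\{\lab{D'},\flip E,\lab B,\lab C\}
\]
and their flips $\bar\alpha,\bar\gamma,\bar\gamma'$, because each of them contains all
four routes in both coordinates.

\begin{lemma}\label{le:step}
From every rest state at $(\ell,p-1)$, some sequence of zero-waste transitions, each
with at most four revising players, leads to a rest state at $(\ell,p)$.
\end{lemma}

\begin{proof}
In each transition a balanced set of players best-responds, and hence flips. The movers
of plain type will choose station $p-1$ or $p$ by Lemma~\ref{le:flip}, and we will check
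that the movers of special type can choose hub $p$. All states are therefore orderly.

\medskip\noindent\emph{Phase 1: opening the hub.}
Flip a quadruple $\gamma$. The only mover who acquires a special type is $\lab{B'}$, and
her new type is $(2,0)$.

\begin{claim}
Hub $p$ is a best response for this player.
\end{claim}
\begin{proof}[Proof of Claim]
All hubs are empty and have the same cost. Compared with hub $p'-1$, hub $p'$ adds the
new edge of lane $2$ in slot $p'$. On old lane $0$, it avoids the outer part in slot
$p'$ and the inner part in slot $p'-1$.

If $2\le p'\le p$, this inner part is empty and has price
$0.45(\Lambda_0+1)\eps=(8.55m+O(1))\eps$. The added edge has price at most
$\lambda(\Lambda_2+1)\eps=(8.08m+O(1))\eps$. So hub $p'$ is better than hub $p'-1$. If
$p'>p$, the added edge is empty and has price at least $N\eps$, while the two avoided
parts have total price $\eps$. So hub $p'$ is worse than hub $p'-1$.
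\end{proof}

\noindent\emph{Phase 2: filling the hub.}
Flip a quadruple $\gamma'$ and then $N$ quadruples $\alpha$, one after another. By
Lemma~\ref{le:flip}, all movers of special type can choose hub $p$. Afterwards the hub
holds the players $\flip A$, $\flip{B'}$ and $\flip B$. The players at the stations are
$N+2$ of label $\flip C$, $K$ each of labels $\lab E$ and $\flip E$, one each of labels
$\flip D$ and $\flip{D'}$, and $\nu$ of label $\lab C$.

Let $f_i$ and $f'_j$ count the players at station $p-1$ whose new lane is $i$ and whose
old lane is $j$, respectively. For a player who is not on the lane in question, the
prices in slot $p$, in units of $\eps$, are
\begin{equation}\label{eq:prices}
\begin{aligned}
\text{new lane }i:&\quad\lambda\,\frac{\Lambda_i+1}{\Lambda_i-f_i+1},\qquad\qquad
\text{old lane }j\in\{1,2\}:\quad\frac{\Lambda_j+1}{f'_j+1},\\
\text{old lane }0:&\quad\text{at least }\ 0.55\,\frac{\Lambda_0+1}{f'_0+1}+0.45 .
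\end{aligned}
\end{equation}
From now on all movers will choose station $p$, so $f_i$ and $f'_j$ never increase.

\medskip\noindent\emph{Phase 3: the first followers.}
Flip all players $\lab E$ and $\flip E$, in $K$ pairs. Throughout this phase,
$f_0,f'_0\le11m+O(1)$ and $f_1,f'_1\le3m+O(1)$. Up to $o(1)$, \eqref{eq:prices} gives
\[
\begin{array}{c|c|c}
\text{type after the move}&\text{new edge, at most}&\text{old edge, at least}\\\hline
(1,0)&1.01\cdot11/8<1.39&0.55\cdot19/11+0.45=1.40\\
(0,1)&1.01\cdot19/8<2.40&11/3>3.66
\end{array}
\]
By Lemma~\ref{le:flip}, station $p$ is a best response for every mover.

\medskip\noindent\emph{Phase 4: emptying the hub.}
Now $f_0,f'_0\le8m+O(1)$, and $f_1,f'_1,f_2,f'_2=O(1)$. By \eqref{eq:prices}, up to $o(1)$,
every new edge in slot $p$ has price at most $1.01\cdot19/11<1.745$, and every old edge
has price at least $0.55\cdot19/8+0.45>1.756$. Hence station $p$ is a best response for
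every player whose flip has plain type.

If $\nu=1$, first flip a pair $\{\lab C,\flip C\}$. Then flip $N$ quadruples
$\bar\alpha$, one $\bar\gamma$ and one $\bar\gamma'$. Every mover acquires a plain type,
and the labels again form the rest population. Every player has moved in Phase~3 or
Phase~4, so all cross at station $p$.
\end{proof}

\subsection{Changing Ladder}

At station $M$ the players have left the old lanes entirely. They now have to change
one selector, which takes little waste because selectors are cheap.

\begin{lemma}\label{le:turn}
Let $1\le\ell\le h-1$. From every rest state at $(\ell,M)$, some sequence of transitions
of total waste at most $\sigma_\ell$, each with two revising players, leads to a rest
state at $(\ell+1,0)$.
\end{lemma}

\begin{proof}
A path with label $(\rho,\rho')$ through station $M$ of ladder $\ell$ uses a whole lane
of block $\ell$. Define its \emph{image} as the path with label $(\rho',\rho)$ through
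station $0$ of ladder $\ell+1$. The image uses the same route and the same whole lane in
block $\ell$. The images of the current paths form a rest state at $(\ell+1,0)$, because
the rest population is invariant under exchanging coordinates.

Match each of the $\lfloor n/2\rfloor$ players on lane $0$ of block $\ell$ with a player
on another lane. One pair at a time, let each partner move to the image of the other's
path. If $n$ is odd, the remaining player finally does the same with a player on lane
$0$ who has already moved, an image being its own image. The loads in block $\ell$ never
change, and the lanes of all other blocks stay empty.

Consider a mover and her new path $P$. Its lane has price exactly $\sigma_\ell$, since she
is not on that lane. Its backbone part is used by all players; let $\tau$ be its price.
We claim that every path $Q$ has price at least $\sigma_\ell+\tau$.
\begin{itemize}
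\item If $Q$ lies in ladder $\ell-1$, $\ell$ or $\ell+1$, then each of its $M$ lane edges
has price at least $\sigma_\ell/M$, and $Q$ contains the backbone part of $P$.
\item If $Q$ lies in a ladder $\ell'\ge\ell+2$, then its lanes are empty and have price
at least $N\sigma_{\ell'-1}$, while it saves only $O(L\sigma_{\ell'}/n)$ on the backbone.
\item Otherwise $Q$ contains an empty backbone edge of cost at least
$2\sigma_{\ell-1}>\sigma_\ell$, and also the backbone part of $P$.
\end{itemize}
So the regret of $P$ is at most the price of its two routes. In block $\ell$ this price is
$O(g_\ell)$. In block $\ell+1$, the $z$th player to arrive on a route finds at least $z-2$
others there, and so sees price $O(ng_\ell/z)$. The extra transition for odd $n$ has waste
$O(ng_\ell)$. The total is $O(ng_\ell\log n)=O(\sigma_\ell\log n/\sqrt n)$, which is less
than $\sigma_\ell$.
\end{proof}

\subsection{The Stochastically Stable States}

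\begin{proof}[Proof of Theorem~\ref{th:four}]
Let $S$ be the set of states in which nobody uses $e^*$. Equivalently, all players lie in
ladder $h$. We will use the following observation. In any state, a path through the even
block $r$ has lane edges of total cost at least
\begin{equation}\label{eq:lanes}
N\sigma_{r-1}\ge n\sigma_r/5,
\end{equation}
and hence of total price at least $\sigma_r/5$.

\begin{claim}\label{cl:out}
Every feasible transition leaving $S$ has waste at least $(L-O(1))\sigma_h$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $x\in S$. Blocks $h-1$ and $h$ and ladder $h$ have total cost $O(n\sigma_h)$, so
$\cost(x)=O(n\sigma_h)$. For every player $j$,
\[
\min_Q\pi_j(Q,x)\le\frac1{n-1}\sum_{i\ne j}\pi_j(x_i,x)\le\frac{\cost(x)}{n-1}=O(\sigma_h).
\]
To leave $S$, some player must take the empty edge $e^*$, whose price is $L\sigma_h$.
\end{proof}

\begin{claim}\label{cl:in}
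From every state, some sequence of transitions of waste $O(\sigma_h)$ reaches $S$.
\end{claim}
\begin{proof}[Proof of Claim]
First reach a Nash equilibrium by single best responses, at zero waste. If it is not in
$S$, then all players use $e^*$ by Lemma~\ref{le:nash}.

Next move the players to the backbone, one at a time. For the $z$th mover, compare the
backbone with a path through the even block $r$. The two coincide after $u_r$. Before
$u_r$, the backbone has price at most $102\sigma_r/z+L\sigma_r/n$, because $e^*$ keeps all
its users. The other path has price at least $\sigma_r/5$ there. Since $L/n\le1/10$, the
mover's regret is zero for $z\ge1020$ and at most $102\sigma_h$ otherwise. This stage has
waste $O(\sigma_h)$.

Then move the players, one at a time, to a rest state at $(1,0)$. All of them keep using
the backbone after $u_0$, so each new path has price at most $O(n)+(102+L)\sigma_h/n$.
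Every path has price at least $L\sigma_h/n$, since it contains $e^*$ or passes through
block $h$. This stage has waste $O(n^2)+102\sigma_h=O(\sigma_h)$.

Finally, for $\ell=1,\dots,h-1$, apply Lemma~\ref{le:step} for $p=1,\dots,M$ and then
Lemma~\ref{le:turn}. This has waste at most $\sum_{\ell<h}\sigma_\ell=O(\sigma_h)$ and ends
in a rest state at $(h,0)$, which belongs to $S$.
\end{proof}

The constants in the two claims do not depend on $L$. Fix $L$ so large that the bound of
Claim~\ref{cl:out} exceeds that of Claim~\ref{cl:in}. By Lemma~\ref{le:trap}, all
stochastically stable states are in $S$. By \eqref{eq:lanes} they cost at least
$n\sigma_h/5$, whereas the backbone shows that $\OPT\le(L+102)\sigma_h$.
\end{proof}

The proof rests on a strict inequality between wastes, and wastes are continuous in the
edge costs. The theorem therefore also holds with positive and generic costs. Combining
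it with Theorems~\ref{th:upper} and~\ref{th:three} gives the threshold.

\begin{corollary}
For symmetric $n$-player network design games on directed graphs, the $\klogit$ \PoA\ and
the $\klogit$ \PoS\ are both $1$ for $k\le3$. They are both $\Theta(n)$ for every
$k\ge4$, including independent learning.
\end{corollary}

\section{Conclusion and Open Questions}

Symmetry of the players protects the optimum against simultaneous revisions by up to three
players, in every network. In directed networks it gives essentially no protection against
four. The positive result of \cite{Pen} for independent learning thus depends on the
topology of parallel links, and not only on the common source.

Our lower bound uses the edge directions in an essential way, since undirected stations
would join all lanes at no cost. We do not know whether independent learning always selects
the optimum in undirected symmetric games. The question is open even for series-parallel
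networks, where our example shows that Lemma~\ref{le:pay} fails. We have not optimized the
constant in Theorem~\ref{th:four}, and it would be interesting to know the least number of
players for which a non-optimal state can be stochastically stable.

\appendix
\section{Postponed Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:trap}}
Let $x\notin S$, and let $T$ be a tree attaining $W(x)$. Take a sequence $\Gamma$ of
transitions from $x$ to $S$ of waste less than $R$. We may assume that it repeats no state
and meets $S$ only in its last state $y$. Follow $T$ from $y$, and let $y'$ be the last
state before it first leaves $S$. Give every state of $\Gamma$ other than $y$ its outgoing
edge in $\Gamma$, in place of its outgoing edge in $T$, and delete the outgoing edge of
$y'$. The result is a tree directed towards $y'$. We added waste less than $R$ and removed
waste at least $R$. Hence $W(y')<W(x)$, and $x$ is not stochastically stable by
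Theorem~\ref{th:AN}.

\subsection{Proof of Lemma~\ref{le:nash}}
This is the usual exchange argument. For two players $i,j$ in a Nash equilibrium $x$,
\[
0\le\pi_i(x_j,x)-\pi_i(x_i,x)+\pi_j(x_i,x)-\pi_j(x_j,x)
=\sum_{e\in x_i\triangle x_j}c_e\Big(\frac1{n_e(x)+1}-\frac1{n_e(x)}\Big).
\]
So every edge used by exactly one of the two has cost $0$.

\subsection{Proof of Theorem~\ref{th:upper}}
Let $S$ be the set of states in which all current paths and all best responses of all
players have the same set of edges of positive cost. These states are Nash equilibria. A
zero-waste transition from $S$ changes no price, so it stays in $S$. As the state space is
finite, the transitions leaving $S$ have waste at least some $R>0$.

Given any state, let $y$ have the least potential among the states reachable from it by
single best responses. Then $y$ is a Nash equilibrium. By minimality, so is every state
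obtained from $y$ by one further best response. Lemma~\ref{le:nash}, applied to all these
states, shows that $y\in S$. By Lemma~\ref{le:trap}, $S$ contains all stochastically stable
states. In a Nash equilibrium each player pays at most $\OPT$, so the total cost is at most
$n\cdot\OPT$.

\end{document}
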